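# Limits on Approximating the Multi-Level p-Median Problem with a Budget at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edwards gave a constant approximation algorithm for the metric $k$-level $p$-median problem, which bounds the number of top level facilities. We determine how far such a guarantee extends when every level has its own budget and $k$ is part of the input.

Unless $P=NP$, for no fixed $0<\varepsilon<1$ can a polynomial-time algorithm achieve the guarantee $k^{1-\varepsilon}$ for all large $k$. This holds even if every budget is 1 and may be exceeded by a factor of $\frac{\varepsilon}{10}\log k/\log\log k$. Exceeding the budgets by a factor of $(1+o(1))\log k/\log\log k$ suffices for a guarantee of 6.

When the budgets must be respected and are integers at most $B\le n$, where $n$ is the number of points, we achieve the guarantee $O(1+k\log(B+1)/\log n)$. Under the Exponential Time Hypothesis this order is best possible, whenever it tends to infinity and $k\le\sqrt n$ and $B$ are efficiently computable functions of $n$.

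Finally, for Edwards's original problem, no polynomial-time algorithm that outputs disjoint paths, as his does, achieves the guarantee 3 unless $P=NP$.

# Chapter 1. Introduction

A distribution network is rarely paid for from one account. Plants, warehouses and depots draw on different resources, and each tier has its own limit on what may be built. A planner would like to respect these limits and still keep the cost of serving the clients near its minimum.

The known approximation algorithms give reason for optimism, since their guarantees do not depend on the number of tiers. Aardal, Chudak and Shmoys [ACS99] obtained such a guarantee by treating a whole path of facilities as one facility. Edwards [Edw01, Chapter 3] showed that this technique survives a limit on the top tier, and remarked that the $p$-median problem has other multi-level generalizations. We ask how many limits a constant guarantee can survive.

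## 1.1 Budgeted Multi-Level Median

### Applications

We give each facility a weight and each level a budget. The weights may be construction costs. They may also be 0 for existing facilities and 1 for new ones, so that each budget limits the expansion of one tier. With one level, this is the conditional median problem [Min80].

### Problem Statement

An instance has facilities $F$, partitioned into levels $F_1,\dots,F_k$, and clients $D$ with demands $d_j>0$. The distances $c$ on $F\cup D$ are non-negative, symmetric, and satisfy the triangle inequality. Facility $i$ has a cost $f_i\ge0$ and an integer weight $w_i\ge0$. Level $l$ has an integer budget $B_l\ge0$. We write $n=|F|+|D|$, and all logarithms have base 2.

A *path* is a sequence $P=(i_k,\dots,i_1)$ with $i_l\in F_l$. Its length from client $j$ is
$$c_{Pj}=c_{ji_k}+c_{i_ki_{k-1}}+\dots+c_{i_2i_1}.$$
A *solution* is a set $I\subseteq F$ that meets every level. Let $c_j(I)$ be the least $c_{Pj}$ over the paths in $I$. The cost of $I$ is $f(I)+\sum_jd_jc_j(I)$.

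A solution has *violation* $\gamma$ if $w(I\cap F_l)\le\gamma B_l$ for all $l$, and is *feasible* if it has violation 1. Every guarantee is measured against OPT, the least cost of a feasible solution.

An unconstrained level has weights and budget 0. Edwards's multi-level $p$-median problem has unit weights on $F_1$, budget $B_1=p$, and all other levels unconstrained.

### Integer Programming Formulation

Let $y_i$ indicate that facility $i$ is open, and $x_{Pj}$ that client $j$ uses path $P$.
$$
\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{P,j}d_jc_{Pj}x_{Pj}\\
\text{s.t.}\quad&\sum_Px_{Pj}=1&&\text{for each }j\in D,\\
&\sum_{P\ni i}x_{Pj}\le y_i&&\text{for each }i\in F,\ j\in D,\\
&\sum_{i\in F_l}w_iy_i\le B_l&&\text{for each }l,\\
&x_{Pj},\,y_i\in\{0,1\}.
\end{aligned}
$$
Replacing integrality by non-negativity gives the relaxation (LP). For the multi-level $p$-median problem it is the relaxation that Edwards uses. Writing each client's assignment as a flow, we can find an optimal solution with polynomially many paths in polynomial time.

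### Previous Work

Without budgets there is a 3-approximation algorithm [ACS99]. Krishnaswamy and Sviridenko [KS12] rule out guarantees below 1.61 unless $NP\subseteq DTIME(n^{O(\log\log n)})$.

Edwards extends the algorithm of Charikar, Guha, Tardos and Shmoys [CGTS99] to the multi-level $p$-median problem, with a stated guarantee of about 7.814. His algorithm opens at most $p$ disjoint paths. It therefore also handles unit weights on all levels: take $p=\min_lB_l$. Indeed, routes may be assumed to stay together once they meet [Edw01, Theorem 2], so an optimal solution needs at most $p$ top level facilities. A profit-maximizing problem with a cardinality bound at each level is studied in [OCL17].

With one level, the $p$-median problem is hard to approximate below $1+2/e$ [JMS02]. A guarantee below 2 is now known [BGH+26], and a recent preprint claims $1+2/e+\varepsilon$ [Ope26]. Kumar [Kum12] gives a constant guarantee for one level with one weighted budget. Gupta, Moseley and Zhou [GMZ21] handle several budgets on one level, but leave some facilities fractionally open. We know of no earlier super-constant lower bound for the problem studied here.

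## 1.2 Results

Chapter 2 proves two lower bounds, and Chapter 3 matches both up to constant factors.

- **Exceeded budgets.** Fix $0<\varepsilon<1$. Unless $P=NP$, achieving the guarantee $k^{1-\varepsilon}$ in polynomial time requires violation above $\frac\varepsilon{10}\log k/\log\log k$. This holds with 0-1 weights and unit budgets (Theorem 4). Violation $(\varepsilon+o(1))\log k/\log\log k$ suffices, and a constant factor more gives the guarantee 6 (Theorem 7).
- **Exact budgets.** Let $\beta=\sum_l\log(B_l+1)$. For budgets at most $n$, the guarantee $O(1+\beta/\log n)$ is achievable in polynomial time (Corollary 13). Under the Exponential Time Hypothesis, this order cannot be improved for $k\le\sqrt n$, in the sense of Theorem 5.

In this sense, a constant guarantee like Edwards's survives exactly as long as the budgets have $O(\log n)$ bits in total. Exempting existing facilities from the count is already enough to destroy it.

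Chapter 4 returns to Edwards's own problem and gives lower bounds above 3 for algorithms that output disjoint paths.

# Chapter 2. Reductions from Selection Systems

Suppose each client has several nearby sites, and every site offers facilities of all levels. A client that stays at one site pays for one trip. If the budgets keep forcing clients to change sites, the cost grows with the number of levels. We first make this precise and then apply it twice.

## 2.1 Stars

**Definition 1.** A *selection system* has $s$ variables $x_j$, each ranging over an explicit finite set of options, and $m$ constraints
$$\sum_{j=1}^s w_t(j,x_j)\le b_t,\qquad t=1,\dots,m,$$
with non-negative integer data. It is *$\gamma$-unsatisfiable* if every choice of options makes some left hand side exceed $\gamma b_t$.

Given a system and a number of levels $k$, put $T=\lfloor k/m\rfloor$ and construct the following instance.

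For each variable $j$, take a star with unit edges and one leaf for each option. Place a client of demand 1 at its center, and one facility of every level at each leaf. Join the centers of different stars by edges of length $s+2T$, and use shortest path distances. All facility costs are 0. If $l\equiv t\pmod m$, then level $l$ has budget $b_t$, and its facility at option $a$ of variable $j$ has weight $w_t(j,a)$.

**Lemma 1.** *If the system is satisfiable, then $\mathrm{OPT}\le s$. If it is $\gamma$-unsatisfiable, then every solution with violation $\gamma$ costs at least $s+2T$.*

*Proof.* Given a satisfying choice, open all facilities at the chosen leaves. This is feasible, and each client pays 1.

Now take a solution with violation $\gamma$ for a $\gamma$-unsatisfiable system. If some client's route leaves its star, that route alone costs at least $s+2T$. Otherwise different clients use different facilities.

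Consider $T$ disjoint windows of $m$ consecutive levels. Suppose no client changes leaves within some window. The leaves in use then define a choice of options, and the window contains a level for every constraint. Every left hand side is therefore at most $\gamma b_t$, a contradiction.

Hence each window contains a change of leaf, which costs 2. Each client also pays 1 to reach its first leaf. □

An algorithm with violation $\gamma$ and guarantee less than $1+2T/s$ therefore distinguishes the two cases.

For a small example, take two 0-1 variables and the four constraints $[x_1=a]+[x_2=b]\le1$ for $a,b\in\{0,1\}$. Brackets denote indicators. The system is 1-unsatisfiable, yet splitting each client evenly between its leaves is feasible for (LP). The integrality gap is thus at least $1+\lfloor k/4\rfloor$, with only two clients.

## 2.2 Exceeded Budgets

A *label cover* instance of size $M$ is a bipartite multigraph with at most $M$ edges and no isolated vertices, together with a label set contained in $\{1,\dots,M\}$. Each edge $e=uv$ has a map $\pi_e$ from labels to labels. The edge is satisfied if $\pi_e$ sends the label of the left vertex $u$ to that of the right vertex $v$. The *value* is the largest fraction of edges satisfied by one labeling.

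**Theorem 2 (Dinur and Steurer [DS14]).** *For every constant $a>0$, it is NP-hard to distinguish label cover instances of value 1 from those of value at most $(\log M)^{-a}$.*

We turn disagreement among labels into load on a constraint. This idea is used for routing with congestion by Chuzhoy, Guruswami, Khanna and Talwar [CGKT07]. We keep the number of constraints polynomial by pairwise independence and by hashing modulo a small prime, as in [FKS84].

**Lemma 3.** *Let $M$ be sufficiently large and $r=\lfloor\log M/\log\log M\rfloor$. It is NP-hard to distinguish satisfiable selection systems from those in which every choice makes some left hand side at least $r$. This holds for systems with at most $M$ variables, $M$ options per variable and $M^7$ constraints, with 0-1 weights and all $b_t=1$.*

*Proof.* Apply Theorem 2 with $a=2$. The variables are the left vertices, and the options are their labels.

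Consider a right vertex of degree $\Delta\ge r$. Number its edges $0,\dots,\Delta-1$, and take a prime $q$ with $\Delta\le q\le2\Delta$. For each pair $g_0,g_1\in\{0,\dots,q-1\}$, form the tuple of edges
$$e_t=\big((g_0+tg_1)\bmod q\big)\bmod\Delta,\qquad t=1,\dots,r.$$
Let $u_t$ be the left end of $e_t$. For every such tuple, every prime $h\le\log^4M$, and every sequence of *distinct* residues $z_1,\dots,z_r$ modulo $h$, impose
$$\sum_{t=1}^r\big[\pi_{e_t}(x_{u_t})\equiv z_t\pmod h\big]\le1.\tag{2.1}$$
There are at most $4M^2$ tuples in all, and $(\log^4M)^r\le M^4$. The number of constraints is therefore at most $4M^6\log^4M\le M^7$.

Suppose the value is 1. Under a satisfying labeling, all edges of a tuple project to the same label. Since the $z_t$ are distinct, (2.1) holds.

Suppose the value is at most $1/\log^2M$, and fix any labels $x$ on the left. Say that two edges at a right vertex *collide* if they project $x$ to the same label. Give each right vertex the projection along a random incident edge. The expected fraction of satisfied edges is then a weighted average, over right vertices, of the probability that two independent incident edges collide. At some right vertex this probability is at most $1/\log^2M$. It is also at least $1/\Delta$, so this vertex has $\Delta\ge r$.

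At this vertex choose $g_0,g_1$ uniformly. For $t\ne t'$, the residues $g_0+tg_1$ and $g_0+t'g_1$ are independent and uniform modulo $q$. Thus $(e_t,e_{t'})$ equals any given pair with probability at most $4/\Delta^2$. The expected number of colliding pairs is at most
$$\binom r2\frac4{\log^2M}<1.$$
Some tuple therefore has $r$ distinct projections.

The product of their pairwise differences has at most $r^2\log M\le\log^3M$ prime divisors. For large $M$ there are more primes than this below $\log^4M$. The projections thus remain distinct modulo some permitted $h$. Taking the $z_t$ to be their residues gives a constraint with left hand side $r$.

Finally, delete every option that has weight at least 2 in some constraint. No satisfying choice uses such an option, so both cases are preserved. If a variable loses all its options, we already know that the value is not 1. □

**Theorem 4.** *Fix $0<\varepsilon<1$. Unless $P=NP$, no polynomial-time algorithm has, for all large $k$, guarantee $k^{1-\varepsilon}$ and violation $\frac\varepsilon{10}\log k/\log\log k$. This holds even when all budgets and demands are 1, all weights are 0 or 1, and all facility costs are 0.*

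*Proof.* Apply the star construction to the system of Lemma 3 with $k=M^{\lceil8/\varepsilon\rceil}$. The instance has polynomial size. Since $\log k\le(9/\varepsilon)\log M$, the permitted violation is at most $0.9\log M/\log\log M$. This is less than $r$ for large $M$. Moreover,
$$2T/s\ge2k/M^8\ge2k^{1-\varepsilon}.$$
By Lemma 1, the algorithm would distinguish the cases of Lemma 3. □

## 2.3 Exact Budgets

When budgets must be respected, two levels with budget $B$ can compare about $\log(B+1)$ pairs of bits. This gives a sharper bound.

We use the Exponential Time Hypothesis (ETH) in the following equivalent form [IPZ01]: for some $\eta>0$, no algorithm decides 3SAT with $\mu$ clauses in time $O(2^{\eta\mu})$. Grouping a formula and packing its constraints into integers follows the reduction to $d$-SUM of Pătraşcu and Williams [PW10].

**Theorem 5.** *Let $k(n)\le\sqrt n$ and $B(n)\le n$ be positive integer functions, computable in time polynomial in $n$, such that*
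$$R(n)=\frac{k(n)\log(B(n)+1)}{\log n}\longrightarrow\infty.$$
*Under ETH, no polynomial-time algorithm returns feasible solutions with guarantee $o(R(n))$ on all instances with $n$ points, $k(n)$ levels and budgets at most $B(n)$.*

*Proof.* Suppose such an algorithm exists, and fix a constant $s$. Given a formula with $\mu$ clauses, put
$$n=2^{12\lceil\mu/s\rceil},\qquad B=B(n),\qquad g=\lfloor\log(B+1)\rfloor.$$

Divide the clauses into $s$ groups of at most $\lceil\mu/s\rceil$ clauses. Give each group private copies of its Boolean variables. Each group becomes a variable of a selection system. Its options are the assignments to its copies that satisfy its clauses, and there are at most $n^{1/4}$ of them. If some group has no option, reject the formula.

Consistency among the copies is expressed by at most $3\mu$ equations between bits. We may assume there is at least one. Divide them into batches of $g$, padding the last batch by repetition. For each batch, read the left sides as a $g$-bit integer $X$ and the right sides as $X'$, and impose
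$$X+(2^g-1-X')\le2^g-1,\qquad X'+(2^g-1-X)\le2^g-1.$$
Each left hand side is a non-negative combination of bits and their complements, so these constraints have the required form. Together they say $X=X'$. Hence the system is satisfiable if and only if the formula is. Its right hand sides are at most $B$, and its number of constraints is
$$m\le\frac{6\mu}g+2\le\frac{(s+8)\log n}{\log(B+1)}.$$

Apply the star construction with $k(n)$ levels. It has at most $s+sn^{3/4}\le n$ points for large $\mu$. Duplicate one facility until there are exactly $n$ points, which does not affect Lemma 1.

We have $T\ge\lfloor R(n)/(s+8)\rfloor$. Since $s$ is fixed, a guarantee of $o(R(n))$ is eventually less than $1+2T/s$. By Lemma 1 we can decide the formula in time $O(n^a)=O(2^{12a\mu/s})$, where $a$ does not depend on $s$. Taking $s>12a/\eta$ contradicts ETH. □

In particular, under ETH, unit budgets on $\omega(\log n)$ levels exclude a constant guarantee. So do budgets up to $n$ on $\omega(1)$ levels.

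# Chapter 3. Matching Algorithms

Throughout this chapter we first delete every facility whose weight exceeds the budget of its level. The instance is then feasible exactly when no level is empty, and we assume that it is.

## 3.1 Blocks

The lower bounds force clients to change sites between groups of levels. An algorithm can accept such changes deliberately. A *block* is a set of consecutive levels, regarded as an instance with the original clients.

**Lemma 6.** *Partition the levels into $\rho$ blocks. If each block is solved with guarantee $\alpha$ and violation $\gamma$, then the union of the solutions has guarantee $2\alpha\rho$ and violation $\gamma$.*

*Proof.* By the triangle inequality, omitting levels does not lengthen a route. Each block therefore has optimum at most OPT. In the union, a client can follow its route in each block in turn, returning to its own location between blocks. This at most doubles the total length, and shortcutting gives a path. Each budget concerns only one block. □

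## 3.2 Exceeded Budgets

We combine the demand concentration step of [CGTS99, Edw01] with randomized rounding [RT87] and its derandomization [Rag88].

**Theorem 7.** *There is a deterministic polynomial-time algorithm with guarantee 6 and violation $(1+o(1))\log k/\log\log k$. For fixed $0<\varepsilon<1$ and large $k$, there is one with guarantee $k^{1-\varepsilon}$ and violation $(\varepsilon+o(1))\log k/\log\log k$.*

*Proof.* Solve (LP), and put $C_j=\sum_Pc_{Pj}x_{Pj}$ and $z_F=\sum_if_iy_i$. Scan the clients by increasing $C_j$, making $j$ a center unless an earlier center is within $4C_j$.

For a center $j$, call a path *short* if $c_{Pj}\le2C_j$. Short paths carry at least half of $j$'s assignment. Short paths of different centers are disjoint, since the centers are more than $4\max(C_j,C_{j'})$ apart.

Each center independently opens a short path with probability proportional to $x_{Pj}$. Let $I$ be the result. Every client has $c_j(I)\le6C_j$, and facility $i$ opens with probability at most $2y_i$.

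Let $\gamma$ be the least positive integer with $(\gamma/e^2)^\gamma\ge2k$. Then $\gamma=(1+o(1))\log k/\log\log k$. Let $X_{jl}\in[0,1]$ be the fraction of $B_l$ used by the path of center $j$, and define
$$\Phi=\frac{f(I)}{4z_F}+\gamma^{-\gamma}\sum_l\prod_j\big(1+(\gamma-1)X_{jl}\big).$$
We omit the first term if $z_F=0$, and omit levels with $B_l=0$. In those cases no cost or weight is incurred.

Since $\sum_j\mathbb EX_{jl}\le2$, independence gives $\mathbb E\Phi\le\frac12+k(e^2/\gamma)^\gamma\le1$. Conditional expectations of $\Phi$ can be computed exactly, so fixing the paths one at a time yields $\Phi\le1$. Then $f(I)\le4z_F$. Also $\gamma^X\le1+(\gamma-1)X$ on $[0,1]$, so $\sum_jX_{jl}\le\gamma$ for every $l$. This proves the first statement.

For the second, apply Lemma 6 with blocks of $\lceil24k^\varepsilon\rceil$ levels. The guarantee is at most $12(k^{1-\varepsilon}/24+1)$. □

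## 3.3 Exact Budgets

Let $V=\prod_l(B_l+1)=2^\beta$. We obtain a constant guarantee in time polynomial in $V$ and the input size.

The example of Section 2.1 shows that (LP) is too weak for this. We instead use the round-or-cut method that Chakrabarty and Negahbani [CN19] apply to center problems with outliers. Their method clusters at one radius. We cluster at all radii and link the clusters into a tree.

Scale $c$, $d$ and $f$ to integers. Put $r_t=3^t/8$ for $t=0,\dots,\tau$, where $\tau\ge0$ is least with $r_\tau\ge k\max c$. We will use
$$\sum_{u<t}2r_u\le r_t.\tag{3.1}$$

The *profile* of a feasible solution $I$ is the vector $(\phi,z)$ with $\phi=f(I)$ and $z_{jt}=[c_j(I)>r_t]$. Define
$$\Lambda(\phi,z)=\phi+\sum_{j,t}d_jr_tz_{jt}.$$
By (3.1), the profile of $I$ has $\Lambda$ at most $\frac32$ times the cost of $I$.

The main subroutine receives an arbitrary rational vector $(\phi,z)$ and performs four steps.

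1. **Cluster at every radius**, favoring clients with small $z_{jt}$.
2. **Link the clusters** into a tree.
3. **Solve the tree subproblem** exactly.
4. **Round or cut**, returning either a good solution or an inequality that separates $(\phi,z)$ from all profiles.

### 1. Cluster at every radius

For each $t$, scan the clients by increasing $z_{jt}$. If an earlier center at this radius is within $4r_t$ of $j$, call it $\sigma_t(j)$. Otherwise make $j$ a center and put $\sigma_t(j)=j$.

Each center $j$ at radius $r_t$ defines a *node* $(j,t)$, with penalty
$$\lambda_{jt}=r_t\sum_{j':\,\sigma_t(j')=j}d_{j'}.$$
The scanning order gives
$$\phi+\sum_{\text{nodes }(j,t)}\lambda_{jt}z_{jt}\le\Lambda(\phi,z).\tag{3.2}$$

### 2. Link the clusters

There is exactly one node with $t=\tau$, which we call the root. The parent of any other node $(j,t)$ is the node $(j',t')$ with the least $t'>t$ such that $c_{jj'}\le2r_{t'}$. It exists because the root qualifies. It is unique because centers at radius $r_{t'}$ are more than $4r_{t'}$ apart.

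**Lemma 8.** *Let $(j,t)$ and $(j',t')$ be nodes with $t\le t'$ and $c_{jj'}\le r_t+r_{t'}$. Then $(j',t')$ is $(j,t)$ or one of its ancestors.*

*Proof.* If $t=t'$, the separation of centers gives $j=j'$. Otherwise let $(j'',t'')$ be the last node with $t''<t'$ on the way from $(j,t)$ to the root. By (3.1),
$$c_{j''j'}\le\sum_{t<u<t'}2r_u+r_t+r_{t'}\le2r_{t'}.$$
The parent of $(j'',t'')$ thus has index at most $t'$, and hence exactly $t'$. By uniqueness it is $(j',t')$. □

### 3. Solve the tree subproblem

Call a path $P$ *admissible* for $(j,t)$ if the $k$ terms of $c_{Pj}$, each rounded down to a multiple of $r_t/k$, sum to at most $r_t$. Every path with $c_{Pj}\le r_t$ is admissible, and every admissible path has $c_{Pj}\le2r_t$.

A *plan* chooses a non-empty set of nodes, none an ancestor of another, and an admissible path for each. The weights of these paths, counted with multiplicity, must respect all budgets. A node is *reached* if it is chosen or has a chosen descendant. The *value* of a plan is the sum of the facility costs of its paths and the penalties of the unreached nodes.

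**Lemma 9.** *A plan exists. The least value $a$ of a plan satisfies, for every profile $(\phi',z')$,*
$$\phi'+\sum_{\text{nodes }(j,t)}\lambda_{jt}z'_{jt}\ge a.\tag{3.3}$$

*Proof.* Let $I$ be a feasible solution with this profile. Call $(j,t)$ *served* if $c_j(I)\le r_t$. The root is served. Choose the served nodes that have no served proper descendant, and give each its client's shortest path in $I$.

If the paths of two chosen nodes $(j,t)$ and $(j',t')$ shared a facility, then $c_{jj'}\le r_t+r_{t'}$. By Lemma 8 one node would be an ancestor of the other. The paths are therefore disjoint subsets of $I$. They respect the budgets and have total facility cost at most $\phi'$.

Every served node is reached, so every unreached node has $z'_{jt}=1$. □

**Lemma 10.** *A plan of least value can be found in time polynomial in $V$ and the input size.*

*Proof.* Consider a node and an integer vector $b$ with $0\le b_l\le B_l$. We first find an admissible path of least facility cost whose level $l$ facility has weight at most $b_l$ for every $l$. After deleting the heavier facilities, this is a shortest path computation. Its states consist of a facility and one of $k+1$ rounded lengths.

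Now work upward through the tree. For each node and each $b$, compute the least value within its subtree of a non-empty choice of total weight at most $b$. The empty choice has weight 0 and pays all penalties in the subtree.

A non-empty choice is of one of two kinds. It may choose the node itself and pay the penalties of all proper descendants. Or it may combine choices in the children's subtrees, at least one of them non-empty. Merging the children one at a time takes $O(V^2)$ vector operations per child. □

### 4. Round or cut

**Lemma 11.** *The paths of a plan of value $a$ form a feasible solution $I$ of cost at most $21a$.*

*Proof.* Feasibility follows from the definition of a plan. For a client $j$, let $t$ be least such that $(\sigma_t(j),t)$ is reached. Such a $t$ exists because the root is reached.

Travel from $j$ to $\sigma_t(j)$, descend the tree to a chosen node, and follow its path. By (3.1),
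$$c_j(I)\le4r_t+\sum_{u\le t}2r_u\le7r_t.$$
If $t=0$, this is less than 1, so $c_j(I)=0$. Otherwise $d_jc_j(I)\le21d_jr_{t-1}$. This is 21 times $j$'s share of the penalty of the unreached node $(\sigma_{t-1}(j),t-1)$. Summing over clients and adding the facility costs gives the bound. □

If $(\phi,z)$ violates (3.3), the subroutine returns that inequality. Otherwise (3.2) gives $a\le\Lambda(\phi,z)$, and it returns a solution of cost at most $21\Lambda(\phi,z)$.

**Theorem 12.** *A feasible solution of cost at most $31.5\,\mathrm{OPT}$ can be found deterministically, in time polynomial in the input size and $\prod_l(B_l+1)$.*

*Proof.* For an integer $Z\ge0$, let $Q_Z$ be the convex hull of the profiles of feasible solutions of cost at most $Z$. Its vertices have polynomial encoding length, and $\Lambda\le\frac32Z$ is valid for it.

Run the ellipsoid method for non-emptiness of $Q_Z$ [GLS88]. At a query point with $\Lambda>\frac32Z$, return that violated inequality. At any other point, call the subroutine. It either returns a separating inequality of polynomial encoding length or finds a solution of cost at most $31.5Z$, in which case we stop.

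After polynomially many queries, we have either found such a solution or proved that $Q_Z$ is empty. The latter implies $\mathrm{OPT}>Z$. Binary search finds a successful $Z$ such that $Z=0$ or $Z-1$ is unsuccessful. Since OPT is an integer, $Z\le\mathrm{OPT}$. □

**Corollary 13.** *If all budgets are at most $n$, a feasible solution with guarantee $63(1+\beta/\log n)$ can be found in polynomial time.*

*Proof.* Divide the levels greedily into maximal blocks with $\prod(B_l+1)\le(n+1)^2$. Each block except the last has product greater than $n+1$, so there are at most $1+\beta/\log n$ blocks. Apply Theorem 12 and Lemma 6. □

# Chapter 4. Disjoint Paths

We return to the multi-level $p$-median problem. Edwards's algorithm outputs disjoint paths and compares their cost with (LP). Without the bound $p$, this approach achieves the guarantee 3, and Edwards shows that disjoint paths can do no better [Edw01, Section 2.2]. We show that with the bound $p$ it cannot achieve 3. The results of this chapter concern only algorithms that output disjoint paths.

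Take a graph $H=(W,E)$ on $\nu$ vertices, a bound $p\le\nu+1$, and parameters $0<\theta,\omega\le1$. We construct a two-level instance with zero facility costs. The top level is $W\cup\{o\}$, where $o$ is a new point.

- Each $v\in W$ has $\nu$ *vertex clients* of demand $1/\nu$. Each is joined to $v$ by a link of length 1 and to $o$ by a link of length $1+\theta$.
- Each edge of $H$ has $\nu$ *edge clients* of demand $\omega/\nu$. Each is joined to both ends of the edge by links of length $1+\theta$.

A level 2 facility is located at every client. Distances are shortest path lengths.

A feasible disjoint-path solution opens at most $p$ level 2 facilities. Call the clients at these facilities *centers*. Let $A$ be the set of vertices that have a center among their vertex clients. Let $U$ be the set of vertices outside $A$ that lie on no edge with a center. Write $e(S)$ for the number of edges of $H$ inside $S$.

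**Lemma 14.** *We have $|A|\le2p-\nu+|U|$, and the solution costs at least*
$$3\nu+2\theta(\nu-|A|)+\omega\big((3+\theta)|E|+2\theta\,e(W\setminus A)+(2-2\theta)\,e(U)\big)-O(1).$$

*Proof.* At most $p-|A|$ edges have centers. Hence $\nu-|U|\le|A|+2(p-|A|)$, which is the first claim.

The centers have total demand at most 2, and we absorb them in the $O(1)$ term. Any other client walks to a center and then to the top level, using an odd number of links, at least three.

A vertex client therefore pays at least 3. If its vertex is outside $A$, a three-link route goes through $o$ to a center or visits an edge client. Either way it has two links of length $1+\theta$. Longer routes cost at least 5, so the client pays at least $3+2\theta$.

An edge client pays at least $3+\theta$, and at least $5+\theta$ if it uses five or more links. If neither end of its edge is in $A$, a three-link route costs $3+3\theta$. If both ends are in $U$, there is no three-link route. Adding these bounds proves the lemma. □

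**Theorem 15.** *There are two-level $p$-median instances on which every feasible disjoint-path solution costs at least $3+\frac1{93}-o(1)$ times the value of (LP).*

*Proof.* Let $H$ be complete, with $\nu$ even. Put $p=\nu/2+1$ and $\theta=1/18$, and choose $\omega$ so that $\omega|E|=\nu/4$.

In (LP), open each vertex to extent $\frac12$ and every other facility fully. Each client uses its own level 2 facility and splits evenly between its two neighbors. The cost is $L\nu$, where
$$L=1+\frac\theta2+\frac{1+\theta}4=\frac{93}{72}.$$

For a disjoint-path solution, put $h=|A|/\nu$. Lemma 14 gives $|U|\ge|A|-2$. Up to $o(1)$, the cost divided by $\nu$ is therefore at least
$$3+2\theta(1-h)+\tfrac14\big(3+\theta+2\theta(1-h)^2+(2-2\theta)h^2\big)=3L+\frac\theta2-3\theta h+\frac{h^2}2.$$
The minimum is at $h=3\theta$ and equals $3L+\frac1{72}$. □

Comparing with a stronger lower bound than (LP) does not recover the guarantee 3.

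**Theorem 16.** *There is a constant $\delta>0$ such that, unless $P=NP$, no polynomial-time algorithm for the two-level $p$-median problem always returns a feasible disjoint-path solution of cost at most $(3+\delta)\mathrm{OPT}$.*

*Proof.* By [AFWZ95], the following is NP-hard for some constant $\Delta$. Given a graph $H$ of maximum degree at most $\Delta$ and an integer $a\le\nu$, distinguish independence number at least $a$ from independence number at most $a/4$. We may assume $a\ge\nu/(\Delta+1)$, since a greedy independent set settles the other case.

Put $p=\nu-a+1$ and $\theta=\omega=1/(4\Delta(\Delta+1))$.

If $H$ has an independent set of size $a$, open every facility except those $a$ vertices. This shows
$$\mathrm{OPT}\le Y:=\nu+\theta a+\theta(1+\theta)|E|.$$

If the independence number is at most $a/4$, then $e(W\setminus A)\ge e(U)\ge|U|-a/4$. Lemma 14 gives $\nu-|A|\ge2a-2-|U|$. Every disjoint-path solution thus costs at least
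$$
\begin{aligned}
&3\nu+2\theta(2a-|U|)+\theta(3+\theta)|E|+2\theta(|U|-a/4)-O(1)\\
&\qquad=3Y+\tfrac12\theta a-2\theta^2|E|-O(1)\\
&\qquad\ge3Y+\tfrac14\theta a-O(1).
\end{aligned}
$$
The last step uses $2\theta|E|\le\theta\Delta\nu\le a/4$. Since $Y=O(a)$, this exceeds $(3+\delta)Y$ for a fixed $\delta>0$ and all large $\nu$. The cost of the algorithm's output would distinguish the two cases. □

# Chapter 5. Concluding Remarks

Treating a path as one facility loses only a constant factor, even under budgets. The difficulty is that the weight of a path is a vector with one coordinate per level. We can choose among such vectors efficiently when there are polynomially many possible totals, or when the budgets may be exceeded by a factor of order $\log k/\log\log k$. Chapter 2 shows, under ETH and $P\ne NP$ respectively, that neither condition can be substantially weakened.

Two questions remain. Theorem 5 uses large weights when the budgets are large. For 0-1 weights and arbitrary exact budgets, our bounds place the best guarantee between order $k/\log n$, under ETH, and order $k$. We also do not know the best guarantee attainable with disjoint paths for the multi-level $p$-median problem, and have no reason to think that the constants of Chapter 4 are tight.

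# Bibliography

[ACS99] K. Aardal, F. Chudak, and D. Shmoys. A 3-approximation algorithm for the k-level uncapacitated facility location problem. *Information Processing Letters*, 72, 1999.

[AFWZ95] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5, 1995.

[BGH+26] J. Byrka, Y. Guo, Y. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[CGKT07] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *STOC*, 2007.

[CGTS99] M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the k-median problem. In *STOC*, 1999.

[CN19] D. Chakrabarty and M. Negahbani. Generalized center problems with outliers. *ACM Transactions on Algorithms*, 15, 2019.

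[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[Edw01] N. J. Edwards. *Approximation Algorithms for the Multi-Level Facility Location Problem*. PhD thesis, Cornell University, 2001.

[FKS84] M. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with O(1) worst case access time. *Journal of the ACM*, 31, 1984.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GMZ21] A. Gupta, B. Moseley, and R. Zhou. Structural iterative rounding for generalized k-median problems. In *ICALP*, 2021.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[JMS02] K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. In *STOC*, 2002.

[KS12] R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. In *SODA*, 2012.

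[Kum12] A. Kumar. Constant factor approximation algorithm for the knapsack median problem. In *SODA*, 2012.

[Min80] E. Minieka. Conditional centers and medians of a graph. *Networks*, 10, 1980.

[OCL17] C. Ortiz-Astorquiza, I. Contreras, and G. Laporte. Formulations and approximation algorithms for multilevel uncapacitated facility location. *INFORMS Journal on Computing*, 29, 2017.

[Ope26] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[PW10] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37, 1988.

[RT87] P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.
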